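# Size and strength of relaxations for the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a relaxation of the precedence constrained knapsack problem must be, in the worst case, to have a prescribed integrality gap. Relaxations may depend on the precedence graph, the weights and the capacity, but not on the objective, and the gap is measured over nonnegative objectives. For $n$ items and $3\le g\le\sqrt n$, gap $g$ is always attained with $\exp(O(ng^{-2}\log g))$ valid inequalities. Our main result is a matching lower bound, which holds even if additional variables and semidefinite constraints are allowed. There is a function $\Lambda(g)=g^{o(1)}$ such that, whenever $g\ge3$ and $n\ge g^2\Lambda(g)$, some instance with unit weights has no semidefinite relaxation of gap $g$ and size below $2^{n/(g^2\Lambda(g))}$. Thus every constant gap requires size $2^{\Omega(n)}$. The best gap at polynomial size is $n^{1/2-o(1)}$, while a single valid inequality already gives gap $2\sqrt n$. We also show that the facets obtained by lifting minimal induced covers cannot, in general, be implied by a semidefinite relaxation of size $2^{o(n)}$. No complexity assumptions are used.

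## 1. Introduction

An instance of the precedence constrained knapsack problem (PCKP) consists of an acyclic directed graph $D$ on a set of items $V=\{1,\dots,n\}$, positive integer weights $a_i$, a capacity $b$ and values $c_i$. The problem reads

$$\max\ \sum_{i\in V}c_ix_i \tag{1}$$

$$\text{s.t.}\quad \sum_{i\in V}a_ix_i\le b \tag{2}$$

$$x_i\ge x_j\qquad (i,j)\text{ an arc of }D \tag{3}$$

$$x\in\{0,1\}^V. \tag{4}$$

Constraints of this form occur in mine planning, tool management and network design. Their LP-relaxation is weak, and the polyhedral literature aims at strengthening it. Boyd [7] and Park and Park [21] extended cover inequalities to PCKP. Van de Leensel, van Hoesel and van de Klundert [18] showed how to lift minimal induced covers to facets. They proved that the coefficients of the predecessors of a cover can be computed in polynomial time, and that computing the remaining coefficients is strongly NP-hard. In their experiments the facets closed much of the gap for most objectives and none of it for one, and they suggested looking for further classes of inequalities. Later work in this direction includes [6, 10].

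This paper asks how far such a programme can go. Suppose that we may use any valid inequalities, however hard they are to find, as well as additional variables and semidefinite constraints. How large must the relaxation be if its value is to be within a factor $g$ of the optimum for every nonnegative objective?

We show that the worst-case answer is

$$\exp\big(n/g^{2+o(1)}\big), \tag{5}$$

where $o(1)\to0$ as $g\to\infty$, over the whole range from constant $g$ to $g=n^{1/2-o(1)}$. The upper bound needs only linear inequalities in the original variables, and it makes no use of the structure of PCKP. The lower bound holds for semidefinite relaxations, even for unit weights, 0-1 objectives, and graphs in which no item has both a predecessor and a successor. In the worst case, therefore, nothing that is special to PCKP improves the exponent 2 in (5).

Lower bounds on approximate formulations have a substantial literature. Braverman and Moitra [8] treat linear formulations for the clique problem in which the graph is encoded in the objective. For the stable set polytope of a fixed graph, which is the analogue of our setting, Bazzi et al. [4] rule out a constant gap for linear formulations of polynomial size and note that gap $O(\sqrt n)$ is attainable. For constraint satisfaction problems, Lee, Raghavendra and Steurer [17] prove superpolynomial semidefinite bounds, and Kothari, Meka and Raghavendra [16] prove weakly exponential linear bounds.

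Exponential semidefinite bounds are recent. They were obtained for the matching polytope in [20] and for constraint satisfaction by Kothari and Lin [15]; see also [25] for semidefinite bounds on approximating Steiner problems. Closest to our work is [24], which derives exponential bounds for exact and approximate formulations from bounded independence, and includes exact formulations of the ordinary knapsack polytope. We take from it the idea of using bounded independence, and we claim no priority for exponential semidefinite bounds as such. Our contribution is the tight dependence (5) on the gap, and the fact that PCKP attains it. This requires an estimate over large alphabets that loses only a logarithmic factor, which we prove here without using the results of these papers.

Section 2 fixes notation, and Section 3 gives the upper bound. Section 4 shows that a positive semidefinite matrix function on a product space becomes, after noise is applied, exponentially close to a square of low degree. Section 5 uses this to prove the lower bound. Section 6 returns to lifting and gives an unconditional counterpart of the distinction in [18] between the two kinds of lifting coefficients. Section 7 contains concluding remarks.

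## 2. Notation

Let $X$ be the set of solutions of (2)–(4), and let $z(c)=\max\{c^Tx: x\in X\}$. For $C\subseteq V$, let $T(C)$ consist of $C$ and all its predecessors, and let $a(C)=\sum_{i\in C}a_i$. Items that occur in no solution can be deleted, so we make the following assumption.

**Assumption 1.** *$a(T(\{i\}))\le b$ for all $i\in V$.*

**Definition 1.** A *relaxation* is a convex set $\mathcal R\subseteq\mathbb R^V$ containing $X$. It has *gap at most $g$* if $\sup_{x\in\mathcal R}c^Tx\le g\,z(c)$ for all $c\ge0$. A convex set is *semidefinite of size $s$* if it equals $\pi(\mathbb S^s_+\cap\mathcal L)$, where $\mathbb S^s_+$ is the cone of real positive semidefinite $s\times s$ matrices, $\mathcal L$ is an affine subspace and $\pi$ is an affine map.

A polytope described by $s$ inequalities, with any number of equations and additional variables, is semidefinite of size $s$: place the slacks on a diagonal.

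For a matrix $Y$, let $\|Y\|_\nu$ be the $\ell_\nu$-norm of its singular values, so that $\|Y\|_2$ is the Frobenius norm. We need two standard lemmas. The first goes back to Kiefer and Wolfowitz [14]. The second is the usual passage from formulations to factorizations [12].

**Lemma 1.** *Let $\mathcal B\subseteq\mathbb S^s_+$ be compact, and suppose that $\operatorname{conv}\mathcal B$ contains a positive definite matrix. Then there is a positive definite $\bar B\in\operatorname{conv}\mathcal B$ with $\operatorname{tr}(\bar B^{-1}B)\le s$ for all $B\in\mathcal B$.*

*Proof.* Let $\bar B$ maximize the determinant over $\operatorname{conv}\mathcal B$. The derivative of $\log\det$ at $\bar B$ in the direction $B-\bar B$ equals $\operatorname{tr}(\bar B^{-1}B)-s$, and it is nonpositive. □

**Lemma 2.** *Let $\mathcal R$ be nonempty and semidefinite of size $s$. To each $x\in\mathcal R$ one can assign $B_x\in\mathbb S^s_+$, and to each $c$ with $v_c=\sup_{x\in\mathcal R}c^Tx<\infty$ one can assign $A_c\in\mathbb S^s_+$, such that $v_c-c^Tx=\operatorname{tr}(A_cB_x)$.*

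*Proof.* Pass to the smallest face of $\mathbb S^s_+$ containing $\mathbb S^s_+\cap\mathcal L$. This face is a semidefinite cone of order at most $s$, and $\mathcal L$ meets its relative interior. Strong duality gives $A_c\succeq0$ with $v_c-c^T\pi(Y)=\operatorname{tr}(A_cY)$ for all feasible $Y$. Let $B_x$ be any feasible preimage of $x$. □

## 3. Small systems of valid inequalities

The LP-relaxation of (1)–(4) can have gap $n-2$ or more. Take one item of weight $n^2$ and value 0 that precedes $n-1$ items of weight and value 1, and let $b=n^2+1$. The optimum is 1, whereas all variables may fractionally equal $(n^2+1)/(n^2+n-1)$.

One inequality always reduces the gap to $2\sqrt n$. The argument is the one known for stable sets (see [4]).

**Proposition 1.** *There is a set $W\subseteq V$ such that $\{x\in[0,1]^V:\sum_{i\in W}x_i\le\sqrt n\}$ is a relaxation with gap at most $2\sqrt n$.*

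*Proof.* Start with $W=V$. As long as some solution contains more than $\sqrt n$ items of $W$, remove its items from $W$. This happens fewer than $\sqrt n$ times, and afterwards the inequality is valid. For $c\ge0$, the removed items have total value at most $\sqrt n\,z(c)$. Each remaining item has value at most $z(c)$, by Assumption 1. □

For smaller gaps we use the tensor power argument by which Barvinok [3] approximates convex bodies.

**Theorem 1.** *Let $g\ge3$ and $k=\lceil 6n/g^2\rceil$. Every instance with $n$ items has a system of at most $g^{4k}$ valid inequalities which, together with $0\le x\le1$, defines a relaxation with gap at most $g$.*

*Proof.* The set $\mathcal A=\{\alpha\ge0:z(\alpha)\le1\}$ has nonempty interior, and it is compact by Assumption 1. Let $\psi(\alpha)$ be the vector of all monomials of degree $k$ in $\alpha$. Its dimension is

$$M=\binom{n+k-1}{k}\le\Big(\frac{e(n+k)}{k}\Big)^k\le g^{2k}.$$

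The monomials are linearly independent on $\mathcal A$, so Lemma 1 applies to the matrices $\psi(\alpha)\psi(\alpha)^T$, $\alpha\in\mathcal A$. By Carathéodory's theorem, the resulting matrix is a convex combination $\bar B=\sum_j\theta_j\psi(\alpha^j)\psi(\alpha^j)^T$ with at most $M(M+1)/2+1\le g^{4k}$ terms. We take the valid inequalities $(\alpha^j)^Tx\le1$.

Let $x\ge0$ satisfy them, and choose $w$ such that $(\alpha^Tx)^k=w^T\psi(\alpha)$ for all $\alpha$. For $\alpha\in\mathcal A$, the Cauchy–Schwarz inequality gives

$$(\alpha^Tx)^{2k}\le \big(\psi(\alpha)^T\bar B^{-1}\psi(\alpha)\big)\big(w^T\bar Bw\big)\le M\sum_j\theta_j\big((\alpha^j)^Tx\big)^{2k}\le g^{2k}.$$

For nonzero $c\ge0$, apply this to $\alpha=c/z(c)$. □

## 4. Semidefinite relaxations and bounded independence

Let $\Sigma$ be a set of $R\ge2$ symbols. Expectations over $\Sigma$ and $\Sigma^m$ are uniform unless stated otherwise. Fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{R-1}$ of the real functions on $\Sigma$. The products $\chi_\tau(y)=\prod_i\chi_{\tau_i}(y_i)$ form an orthonormal basis on $\Sigma^m$.

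Let $|\tau|$ be the number of nonzero entries of $\tau$. A function has *degree at most $d$* if it is a combination of the $\chi_\tau$ with $|\tau|\le d$. Equivalently, it is a sum of functions that each depend on at most $d$ coordinates. We write $f^{\le d}$ for the orthogonal projection of $f$ on this space.

The *noise operator* $\mathcal N_\rho$ maps $\chi_\tau$ to $\rho^{|\tau|}\chi_\tau$. Thus $\mathcal N_\rho f(y)$ is the mean of $f$ when each coordinate of $y$ is independently kept with probability $\rho$ and resampled otherwise. These notions apply entrywise to matrix functions. For a matrix function $G$ we put $[G]_\nu=(\mathbb E\|G(y)\|_2^\nu)^{1/\nu}$.

We use three known facts.

- **(F1)** For $q>1$, the function $Y\mapsto\operatorname{tr}Y^q$ on $\mathbb S^s_+$ is monotone and convex, with gradient $qY^{q-1}$. If $1/p+1/q=1$, then $|\operatorname{tr}(YZ)|\le\|Y\|_p\|Z\|_q$ for all square matrices $Y,Z$.
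- **(F2)** (Birman, Koplienko and Solomyak; see Ando [1].) For $Y,Z\succeq0$, $0<\theta\le1$ and $\nu\ge1$, we have $\|Y^\theta-Z^\theta\|_\nu\le\big\||Y-Z|^\theta\big\|_\nu$.
- **(F3)** (Bourgain; see [19, Theorem 10.39].) There is an absolute constant $\kappa\ge1$, independent of $R$ and $m$, such that $[f^{\le d}]_6\le\kappa^d[f]_6$ for all real functions $f$ on $\Sigma^m$.

Fact (F3) extends to matrix functions $G$. Indeed, apply it to $\langle\Xi,G(y)\rangle$, where $\Xi$ has independent standard Gaussian entries, and average the sixth powers using $\mathbb E_\Xi\langle\Xi,Y\rangle^6=15\|Y\|_2^6$.

From now on, $\lambda$ denotes the absolute constant $2^8\kappa^{12}$.

### 4.1. One coordinate

As in proofs of hypercontractive inequalities, we first prove an inequality for one coordinate and then iterate it. Define

$$\varphi(\sigma)=\big(1,\ \lambda^{-1/2}\chi_1(\sigma),\dots,\lambda^{-1/2}\chi_{R-1}(\sigma)\big)^T\qquad(\sigma\in\Sigma).$$

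**Lemma 3.** *Let $p\ge2$, $q=p/(p-1)$ and $\rho=1/(2\lambda^2p)$. For every $s$ and every $A:\Sigma\to\mathbb S^s_+$ there is a matrix $\Gamma\in\mathbb S^{Rs}_+$ such that*

$$(\varphi(\sigma)\otimes I)^T\,\Gamma\,(\varphi(\sigma)\otimes I)=\mathcal N_\rho A(\sigma)\quad\text{for all }\sigma,\qquad \operatorname{tr}\Gamma^q\le\mathbb E\operatorname{tr}A^q.$$

*Proof.* Note that $1<q\le2$. Put $\bar A=\mathbb EA$ and $F=\mathcal N_\rho A=(1-\rho)\bar A+\rho A$. Further, let

$$G=F^{1/2},\qquad S=\bar A^{1/2},\qquad Y=\mathbb E(G-S)^2,\qquad h=\mathbb E\|G^q-S^q\|_2^2 .$$

We first show that

$$\operatorname{tr}Y^q\le h,\qquad \operatorname{tr}(\bar A^{q-1}Y)\le h,\qquad (q-1)h\le\rho\big(\mathbb E\operatorname{tr}A^q-\operatorname{tr}\bar A^q\big). \tag{6}$$

By convexity, $\operatorname{tr}Y^q\le\mathbb E\|G-S\|_{2q}^{2q}$. Applying (F2) to $G^q$ and $S^q$, with $\theta=1/q$ and $\nu=2q$, bounds this by $h$.

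For the other two inequalities fix $\sigma$. Let $S$ have eigenvalues $\xi_i$ and orthonormal eigenvectors $e_i$, and let $G=G(\sigma)$ have eigenvalues $\eta_j$ and orthonormal eigenvectors $f_j$. With $w_{ij}=(e_i^Tf_j)^2$ we have

$$\|G^q-S^q\|_2^2=\sum_{i,j}w_{ij}(\eta_j^q-\xi_i^q)^2,\qquad \operatorname{tr}\big(\bar A^{q-1}(G-S)^2\big)=\sum_{i,j}w_{ij}\,\xi_i^{2q-2}(\eta_j-\xi_i)^2 .$$

The second inequality in (6) now follows from $\xi^{q-1}|\eta-\xi|\le|\eta^q-\xi^q|$ for $\xi,\eta\ge0$. Moreover,

$$(q-1)(\eta^q-\xi^q)^2\le\eta^{2q}-\xi^{2q}-q\,\xi^{2q-2}(\eta^2-\xi^2),$$

because this rearranges to $q\,\xi^{2q-2}\eta^2\le(2-q)\eta^{2q}+2(q-1)\eta^q\xi^q$, which is the weighted arithmetic-geometric mean inequality. Summing with the weights $w_{ij}$ gives

$$(q-1)\|G^q-S^q\|_2^2\le\operatorname{tr}F^q-\operatorname{tr}\bar A^q-q\operatorname{tr}\big(\bar A^{q-1}(F-\bar A)\big).$$

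The last term has mean zero, and $\operatorname{tr}F^q\le(1-\rho)\operatorname{tr}\bar A^q+\rho\operatorname{tr}A^q$ by convexity. This proves (6).

Next expand $G=\sum_t\chi_tG_t$, where the $G_t$ are symmetric. Let $W$ be the $Rs\times s$ matrix with blocks $G_0,\sqrt\lambda\,G_1,\dots,\sqrt\lambda\,G_{R-1}$, and put $\Gamma=WW^T$. Since $(\varphi(\sigma)\otimes I)^TW=G(\sigma)$, the required identity holds. The nonzero eigenvalues of $\Gamma$ are those of

$$W^TW=\bar A+(\lambda-1)\sum_{t\ge1}G_t^2\ \preceq\ Z:=\bar A+\lambda Y,$$

where we used $\sum_{t\ge0}G_t^2=\mathbb EF=\bar A$ and $Y=(G_0-S)^2+\sum_{t\ge1}G_t^2$. By (F1), (F2) and $(q-1)p=q$,

$$\operatorname{tr}\big((Z^{q-1}-\bar A^{q-1})Y\big)\le\|(\lambda Y)^{q-1}\|_p\,\|Y\|_q=\lambda^{q-1}\operatorname{tr}Y^q .$$

Hence $\operatorname{tr}(Z^{q-1}Y)\le2\lambda h$ by (6). Convexity now yields

$$\operatorname{tr}\Gamma^q\le\operatorname{tr}Z^q\le\operatorname{tr}\bar A^q+q\lambda\operatorname{tr}(Z^{q-1}Y)\le\operatorname{tr}\bar A^q+2q\lambda^2h .$$

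Since $2q\lambda^2\rho/(q-1)=1$, the third inequality in (6) bounds the right-hand side by $\mathbb E\operatorname{tr}A^q$. □

### 4.2. Approximation by a square of low degree

Lemma 3 loses nothing in the trace and does not depend on the order of the matrices. It can therefore be applied to its own output. The aim of replacing a semidefinite factor by a square of low degree is taken from [17].

**Proposition 2.** *Let $1\le d\le m$, and put*

$$p=\ln(2emR/d),\qquad \rho=1/(2\lambda^2p). \tag{7}$$

*Let $A:\Sigma^m\to\mathbb S^s_+$ satisfy $\operatorname{tr}A(y)\le1$ for all $y$. Then there is a matrix function $K$ with $s$ rows and degree at most $d$ such that*

$$[\mathcal N_\rho A-KK^T]_2\le5\sqrt s\,2^{-d}.$$

*Proof.* We have $p\ge\ln(4e)>2$. Let $q=p/(p-1)$ and $\Gamma_0=A$. Given $\Gamma_{i-1}(y_i,\dots,y_m)$, apply Lemma 3 in the variable $y_i$, separately for each value of $(y_{i+1},\dots,y_m)$, and call the result $\Gamma_i(y_{i+1},\dots,y_m)$.

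Noise in the coordinate $y_i$ commutes with multiplication by matrices that depend only on earlier coordinates. Hence the constant matrix $\Gamma=\Gamma_m$ satisfies

$$\Phi(y)^T\Gamma\,\Phi(y)=\mathcal N_\rho A(y),\qquad \operatorname{tr}\Gamma^q\le\mathbb E\operatorname{tr}A^q\le1,$$

where $\Phi(y)=\varphi(y_m)\otimes\dots\otimes\varphi(y_1)\otimes I$. Divide $\Gamma^{1/2}$ into blocks $U_\tau$ of $s$ rows, and define

$$G(y)=\Phi(y)^T\Gamma^{1/2}=\sum_\tau\lambda^{-|\tau|/2}\chi_\tau(y)\,U_\tau .$$

Then $GG^T=\mathcal N_\rho A$. In particular, $\|G(y)\|_2\le1$ for all $y$.

Let $K=G^{\le d}$ and $J=G-K$. Let $\Delta$ be the diagonal matrix whose block $\tau$ equals $\lambda^{-|\tau|}I$ if $|\tau|>d$, and zero otherwise. Then

$$[J]_2^2=\operatorname{tr}(\Delta\Gamma)\le\|\Delta\|_p\|\Gamma\|_q\le\|\Delta\|_p .$$

Since $emR/d=e^p/2\le\lambda^{p/2}/2$, we have

$$\|\Delta\|_p^p\le s\sum_{j>d}\binom mjR^j\lambda^{-pj}\le s\sum_{j>d}\big(emR/d\big)^j\lambda^{-pj}\le s\,\lambda^{-pd/2}.$$

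Thus $[J]_2\le\sqrt s\,\lambda^{-d/4}\le\sqrt s\,2^{-d}$. By (F3), $[J]_6\le2\kappa^d$. The Cauchy–Schwarz inequality and the choice of $\lambda$ then give

$$[J]_4^2\le[J]_2^{1/2}[J]_6^{3/2}\le3\sqrt s\,\big(\kappa^{3/2}\lambda^{-1/8}\big)^d=3\sqrt s\,2^{-d}.$$

Finally, $GG^T-KK^T=GJ^T+JG^T-JJ^T$, so that $[GG^T-KK^T]_2\le2[J]_2+[J]_4^2\le5\sqrt s\,2^{-d}$. □

### 4.3. The average value of a small relaxation

A distribution on $\Sigma^m$ is *$k$-wise uniform* if any $k$ coordinates are independent and uniform. Such a distribution gives every function of degree at most $k$ the same mean as the uniform distribution. Let $\operatorname{agr}(y,u)=|\{i:y_i=u_i\}|$.

**Theorem 2.** *Let*

- *$d\ge1$, $4d\le m$, and $\rho$ be given by (7);*
- *$\mu$ be a $4d$-wise uniform distribution on $\Sigma^m$;*
- *$\mathcal R$ be semidefinite of size $s$;*
- *points $x^u\in\mathcal R$, for $u$ in the support of $\mu$, and vectors $c^y$, for $y\in\Sigma^m$, satisfy $(c^y)^Tx^u=\operatorname{agr}(y,u)$;*
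- *$v(y)=\sup_{x\in\mathcal R}(c^y)^Tx$ be at most $\beta$ for all $y$.*

*Then*

$$\mathbb E_y\,v(y)\ \ge\ \rho m-5\beta s^{3/2}2^{-d}.$$

*Proof.* Lemma 2 gives positive semidefinite matrices with

$$v(y)-\operatorname{agr}(y,u)=\operatorname{tr}\big(A(y)B(u)\big). \tag{8}$$

We first rescale them, in the spirit of [9]. After restricting to the range of $\sum_uB(u)$, Lemma 1 applies to the matrices $B(u)$. Replace $B(u)$ by $\bar B^{-1/2}B(u)\bar B^{-1/2}$ and $A(y)$ by $\bar B^{1/2}A(y)\bar B^{1/2}$. This preserves (8) and gives $\operatorname{tr}B(u)\le s$. The identity matrix is now a convex combination of the $B(u)$, so (8) implies $\operatorname{tr}A(y)\le\beta$.

Apply Proposition 2 to $A/\beta$, and write $(\mathcal N_\rho A)^{\le2d}=\beta KK^T+E$. Since $KK^T$ has degree at most $2d$, the function $E$ is an orthogonal projection of $\mathcal N_\rho A-\beta KK^T$. Hence $[E]_2\le5\beta\sqrt s\,2^{-d}$. The function $\|E\|_2^2$ has degree at most $4d$, so its mean under $\mu$ is also $[E]_2^2$. Using $\operatorname{tr}(KK^TB)\ge0$ and $\|B(u)\|_2\le s$, we obtain

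$$\mathbb E_{u\sim\mu}\operatorname{tr}\big((\mathcal N_\rho A)^{\le2d}(u)\,B(u)\big)\ \ge\ -s\,[E]_2\ \ge\ -5\beta s^{3/2}2^{-d}. \tag{9}$$

We now compute the left-hand side of (9). Fix $u$, regard (8) as an identity in $y$, apply $\mathcal N_\rho$, and project on degree at most $2d$. As $\operatorname{agr}(\cdot,u)$ has degree one, this gives

$$\operatorname{tr}\big((\mathcal N_\rho A)^{\le2d}(y)B(u)\big)=(\mathcal N_\rho v)^{\le2d}(y)-\rho\operatorname{agr}(y,u)-(1-\rho)m/R .$$

Substitute $y=u$ and average over $\mu$. The first term on the right has mean $\mathbb E_yv(y)$, and $\operatorname{agr}(u,u)=m$. So the left-hand side of (9) is at most $\mathbb E_yv(y)-\rho m$. □

The functional in (9) is a planted distribution truncated to low degree, a device known from pseudo-calibration [2].

## 5. Instances without small relaxations

We need instances whose solutions encode a $4d$-wise uniform distribution, but whose optimum for a typical objective $c^y$ is close to $m/R$. We use random constraints defined by a linear code, as in Tulsiani [22]. The graph between assignments to variables and assignments to constraints resembles the one used for densest subgraphs by Bhaskara et al. [5].

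### 5.1. The construction

Let $t\ge4$ be even, let $r>t$ and $N\ge r$ be integers, and let $Q\ge r$ be prime. Put

$$\Sigma=\mathbb F_Q^{\,r-t},\qquad R=Q^{r-t},\qquad m=NR .$$

Let $H$ be an $(r-t)\times r$ Vandermonde matrix on $r$ distinct elements of $\mathbb F_Q$. A nontrivial combination of its rows lists the values of a nonzero polynomial of degree less than $r-t$, so it has more than $t$ nonzero entries. In particular, $H$ has full row rank, and each system $H\sigma=y_i$ has exactly $Q^t$ solutions.

Choose indices $\iota(i,l)\in\{1,\dots,N\}$ for $i\le m$ and $l\le r$. They define the following instance.

- For each $j\le N$ and $\xi\in\mathbb F_Q$ there is a block $L(j,\xi)$ of $rR$ *lower items*.
- For each $i\le m$ and $\sigma\in\mathbb F_Q^r$ there is an *upper item* $(i,\sigma)$. Its predecessors are the items in the blocks $L(\iota(i,l),\sigma_l)$, $l=1,\dots,r$.
- All weights equal 1, and $b=(r+1)m$.

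The number of items is $m(Qr+Q^r)\le2NR^2Q^t$. Assumption 1 holds because $r^2R+1\le b$.

For $y\in\Sigma^m$, let $c^y$ be the characteristic vector of the set

$$C_y=\{(i,\sigma):H\sigma=y_i\},$$

which has $mQ^t$ elements.

For $w\in\mathbb F_Q^N$, put $w^i=(w_{\iota(i,1)},\dots,w_{\iota(i,r)})$ and $u(w)=(Hw^1,\dots,Hw^m)$. The blocks $L(j,w_j)$ and the upper items $(i,w^i)$ comprise $NrR+m=b$ items. They form a solution $x(w)$, and

$$(c^y)^Tx(w)=\operatorname{agr}(y,u(w)). \tag{10}$$

**Lemma 4.** *Let $\Theta=48r^4R^{4/t}$. The indices $\iota(i,l)$ can be chosen such that*

*(i) for uniform $w$, the vector $u(w)$ is $k$-wise uniform for every $k\le N/\Theta$;*

*(ii) $\mathbb E_y\,z(c^y)\le4NQ^{t+1}$.*

*Proof.* Choose the indices independently and uniformly.

Suppose that (i) fails. Since $u$ is linear, there are a set $I$ of size $j$, with $1\le j\le N/\Theta$, and nonzero vectors $h_i$ in the row space of $H$, such that $\sum_{i\in I}\sum_lh_{il}w_{\iota(i,l)}=0$ for all $w$. More than $tj$ positions $(i,l)$ have $h_{il}\ne0$, and each of them shares its index with another such position. So, if the $rj$ indices belonging to $I$ are revealed one by one, at least $tj/2$ of them repeat an earlier one.

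For a fixed $I$ this has probability at most

$$\binom{rj}{tj/2}\Big(\frac{rj}N\Big)^{tj/2}\le\delta^{tj/2},\qquad\text{where }\ \delta=\frac{2r^2j}{N}\le(24r^2R)^{-4/t}.$$

There are at most $(em/j)^j=(2er^2R/\delta)^j$ choices for $I$. Since $t/2-1\ge t/4$, the sets of size $j$ contribute at most $(6r^2R\,\delta^{t/4})^j\le4^{-j}$. Hence (i) fails with probability at most $1/3$.

For (ii), let $y$ be random as well. A solution contains at most $b/(rR)=N(1+1/r)$ complete blocks. Fix a family $\Pi$ of at most that many blocks. Let $Z_i$ be the number of items $(i,\sigma)\in C_y$ whose predecessor blocks all belong to $\Pi$. The variables $Z_i$ are independent, lie in $[0,Q^t]$, and have mean $(|\Pi|/N)^r/R\le e/R$. Using $e^x\le1+2x$ on $[0,1]$, we find

$$\mathbb E\exp\Big(Q^{-t}\sum_iZ_i\Big)\le e^{2eN}.$$

There are at most $\sum_{j\le2N}\binom{NQ}{j}\le(eQ/2)^{2N}$ families $\Pi$, and $z(c^y)\le\max_\Pi\sum_iZ_i$. Jensen's inequality and $Q\ge5$ give

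$$\mathbb E\,z(c^y)\le Q^t\big(2N\ln(eQ/2)+2eN\big)\le2NQ^{t+1}.$$

By Markov's inequality, (ii) fails with probability at most $1/2$. Hence some choice satisfies both (i) and (ii). □

### 5.2. The lower bound

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds with*

$$\Lambda(g)=\exp\big(c_0\sqrt{\ln g\,\ln\ln g}\,\big).$$

*For every $g\ge3$ and every integer $n\ge g^2\Lambda(g)$, there is an instance with $n$ items for which every semidefinite relaxation with gap at most $g$ has size at least*

$$2^{\,n/(g^2\Lambda(g))}.$$

*The instance has unit weights, and no item has both a predecessor and a successor. The bound holds even if the gap is required only for the 0-1 objectives $c^y$.*

*Proof.* It suffices to treat $g\ge g_0$ for a large absolute constant $g_0$. For smaller $g$ we use the instance for $g_0$ and increase $c_0$.

Put $\ell=\sqrt{\ln g\ln\ln g}$. Choose a prime $Q$ between $\ln g$ and $3\ln g$. Let $t$ be the smallest even integer with $t\ge\sqrt{\ln g/\ln\ln g}$, and let $r$ be the smallest integer with $R=Q^{r-t}\ge gQ^{t+3}$. Then

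$$Q^t=e^{O(\ell)},\qquad R=g\,e^{O(\ell)},\qquad r=O(\ln g/\ln\ln g),\qquad \Theta=e^{O(\ell)}.$$

For large $g$ we have $4\le t<r\le Q$. Define

$$\Lambda_1=32R^2Q^t\Theta/g^2,\qquad \Lambda_2=3\Lambda_1\log_2R .$$

Since $\Lambda_2=e^{O(\ell)}$, it is enough to prove the theorem with $\Lambda_2$ in place of $\Lambda(g)$.

Let $n\ge g^2\Lambda_2$, and put $N=\lfloor n/(2R^2Q^t)\rfloor$ and $d=\lfloor N/(4\Theta)\rfloor$. Then $N\ge n/(4R^2Q^t)\ge8\Theta\ge r$, and

$$d\ \ge\ \frac N{8\Theta}\ \ge\ \frac n{g^2\Lambda_1}\ =\ 3\log_2R\cdot\frac{n}{g^2\Lambda_2}. \tag{11}$$

Take the instance given by Lemma 4. Add isolated items of weight 1 and value 0 until there are exactly $n$ items.

Let $\mathcal R$ be a semidefinite relaxation of size $s$ whose values $v(y)=\sup_{x\in\mathcal R}(c^y)^Tx$ satisfy $v(y)\le g\,z(c^y)$. By Lemma 4(i) and (10), Theorem 2 applies with $\mu$ the distribution of $u(w)$, with $x^u=x(w)$ for any $w$ such that $u(w)=u$, and with $\beta=gmQ^t$.

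For large $g$, (7) and (11) give $p\le\ln(16e\Theta R^2)\le3\ln g\le3Q$. We may also assume that $Q\ge30\lambda^2$. Therefore

$$\rho m\ \ge\ \frac{NR}{6\lambda^2Q}\ \ge\ \frac{gNQ^{t+2}}{6\lambda^2}\ \ge\ 5gNQ^{t+1}.$$

On the other hand, $\mathbb E_yv(y)\le4gNQ^{t+1}$ by Lemma 4(ii). Theorem 2 thus implies

$$5\,gNRQ^t\,s^{3/2}\,2^{-d}\ \ge\ gNQ^{t+1},$$

and so $s^{3/2}\ge2^d/R$. By (11), $\log_2R\le d/3$. We conclude that $\log_2s\ge4d/9\ge n/(g^2\Lambda_2)$. □

**Corollary 1.** *In the worst case over instances with $n$ items, the following statements hold for systems of valid inequalities, for linear extended formulations, and for semidefinite relaxations.*

*a) For each fixed $g\ge3$, the size needed for gap $g$ is $2^{\Theta(n)}$.*

*b) For each fixed $0<\gamma<1/2$, the size needed for gap $n^\gamma$ is $\exp(n^{1-2\gamma+o(1)})$.*

*c) Gap $2\sqrt n$ is attainable at linear size, whereas gap $\sqrt n/\Lambda(n)$ is not attainable at polynomial size.*

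*Proof.* Combine Theorem 3 with Theorem 1 and Proposition 1. In c), the choice $g=\sqrt n/\Lambda(n)$ gives size at least $2^{\Lambda(n)}$ for large $n$, which is superpolynomial. □

## 6. Lifted minimal induced cover inequalities

We recall the setting of [18]. A set $C$ of pairwise incomparable items is a *minimal induced cover* if $a(T(C))>b$ and $a(T(C)\setminus\{i\})\le b$ for all $i\in C$. Let $P(C)=T(C)\setminus C$. Starting from $\sum_{i\in C}x_i\le|C|-1$, one lifts the items of $P(C)$ in reverse topological order, and then the items outside $T(C)$ in topological order. The result is a facet-defining inequality [18, Theorem 1]:

$$\sum_{i\in C}x_i+\sum_{i\in P(C)}\alpha_i(1-x_i)+\sum_{i\notin T(C)}\alpha_ix_i\le|C|-1. \tag{12}$$

For $i\in P(C)$, the coefficient $\alpha_i$ is the decrease in the number of components when $i$ is added to the subgraph induced by $C$ and the items lifted earlier [18, Theorem 4].

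For $i\notin T(C)$, the coefficient is the least slack of the current inequality over the solutions that contain $i$ and no item lifted later. It is nonnegative, since removing $i$ from such a solution leaves a solution.

We call (12) without its last sum a *predecessor inequality*. For polynomially bounded weights these inequalities are easy to enforce, as a direct application of a construction of Fiorini, Huynh and Weltge [11] shows.

**Proposition 3.** *Every instance has a linear relaxation, with additional variables and of size polynomial in $n$ and $a(V)$, that satisfies all predecessor inequalities.*

*Proof.* We may assume $a(V)>b$. Let $O$ be the integral polytope defined by (3) and $0\le x\le1$. By Valiant's theorem on majority [23], constraint (2) is expressed by an AND-OR formula of size polynomial in $a(V)$ in the statements "$x_i=0$".

Replace each statement by $O\cap\{x_i=0\}$, each AND by intersection, and each OR by the convex hull of the union. The result contains $X$ and has an extended formulation of size at most the size of the formula times that of $O$ [11, Propositions 2 and 3].

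Fix a predecessor inequality for a cover $C$. We claim that it holds on the set of every subformula that is false at the characteristic vector of $T(C)$. The whole formula is such a subformula, so this suffices.

A false leaf has $i\in T(C)$. Each vertex of $O\cap\{x_i=0\}$ then misses an item of $C$. Its restriction to $T(C)$ is therefore a solution, so the vertex satisfies the inequality. At a false OR both children are false, and at a false AND at least one is. The claim follows by induction. □

The remaining coefficients raise the required size from polynomial to exponential.

**Theorem 4.** *For all sufficiently large $n$ there is an instance with $n$ items and weights at most $n$ such that every semidefinite relaxation $\mathcal R\subseteq[0,1]^V$ that satisfies all facets (12) has size $2^{\Omega(n)}$.*

*Proof.* Take the instance of Theorem 3 for $g=3$ with $n-2$ items. Let $b$ and $z$ refer to this instance. Let $L$ be the set of lower items that have a successor, and put $k=|C_y|=mQ^t$.

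No unit vector lies in the row space of $H$. Hence every coordinate takes all values in $\mathbb F_Q$ on the solutions of $H\sigma=y_i$. It follows that $P(C_y)=L$ for every $y$.

Add an item $o$ of weight 1 and an item $f$ of weight $|L|+k-1-b$. The latter weight is positive, since $Q^t>r+2$, and it is at most $n$. Let $o$ precede $f$ and all upper items, and change the capacity to $|L|+k$. Now $T(C_y)$ exceeds the capacity by exactly 1, so $C_y$ is a minimal induced cover. Moreover, the solutions with $x_o=x_f=1$ correspond exactly to the solutions of the original instance.

Lift $o$ first. It joins the $k$ items of $C_y$ into one component, so $\alpha_o=k-1$, and the items of $L$ get coefficient 0. Among the remaining items lift $f$ first, which gives $\alpha_f=k-1-z(c^y)$. On the set where $x_o=x_f=1$ and $x\ge0$, the resulting facet implies $(c^y)^Tx\le z(c^y)$.

Intersecting $\mathcal R$ with $x_o=x_f=1$ and dropping these two coordinates does not increase its size. It gives a relaxation of the original instance that is exact for every $c^y$. Theorem 3 completes the proof. □

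## 7. Concluding remarks

The same trade-off holds for stable set polytopes. Take the upper items that occur in some $x(w)$, and join two of them if they assign different values to the same index $j$. The stable sets of this graph are exactly the subsets of the upper parts of the solutions $x(w)$, so the proof of Theorem 3 applies unchanged. The proof of Theorem 1 also carries over. In particular, the $O(\sqrt n)$ gap noted in [4] is optimal up to a factor $n^{o(1)}$, even for semidefinite relaxations of polynomial size.

Our bounds concern the worst case and relaxations that are fixed before the objective is known. They do not limit cutting planes generated for one objective, and they say nothing about special precedence graphs such as trees [13]. The relaxations of Section 3 are shown to exist, but we do not claim that they can be constructed efficiently.

Two questions remain. The exponents in Theorems 1 and 3 still differ by a factor of order $\Lambda(g)\log g$, and we do not know whether it can be reduced to a power of $\log g$. Furthermore, Lemma 4 is probabilistic, and it would be of interest to attain the same trade-off with explicit precedence graphs.
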